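\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem*{basicassumption}{Basic Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\vp}{v^{\rm p}}
\newcommand{\vd}{v^{\rm d}}
\newcommand{\QED}{\hfill{\it Q.E.D.}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Information Design with Linear Best Responses:\\ Optimality Conditions beyond LQG}
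\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes optimal information structures in strongly monotone games with finitely many agents and linear best responses.
The state may follow any distribution with finite variance, actions may be vectors, and the designer may have any continuous, suitably integrable objective whose gradient in actions is uniformly Lipschitz.
We construct a convex dual problem, whose variable is one monotone Lipschitz map per agent, and prove that both problems have solutions and equal values.
This yields a pointwise condition that is necessary and sufficient for optimality and extends the linear condition of Miyashita and Ui for Gaussian states and quadratic objectives.
With scalar actions and no pure externalities, welfare-maximizing information reveals every agent's personal state through the action profile, whatever the prior.
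If the personal states have a joint density, the optimal outcome is also unique and deterministic.
In regular bipartite networks with a common state, full disclosure remains optimal under stronger substitutability for a symmetric binary state than for a Gaussian one, and we find the exact cutoff.
\end{abstract}

\section{Introduction}

A designer who controls what the players of a game know can steer the equilibrium they play.
Following \citet{bm2013,bm2016}, her problem is usually posed as an optimization over \emph{Bayes correlated equilibria}, the joint distributions of actions and states under which recommendations are obeyed.
With continuous actions, this is a linear program with a continuum of constraints, and duality is the main tool for solving it.
Multipliers that support a candidate prove that it is optimal.
An optimum, however, need not be supported by any multipliers.
Until their existence is established, duality can confirm a guess but cannot tell us what all solutions look like.

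\citet{mu2025}, henceforth MU, address this difficulty for \emph{LQG} problems, in which best responses are linear, the objective is quadratic, and the state is Gaussian.
They reduce the problem to a semidefinite program (SDP) over covariance matrices, in which each agent's obedience constraint has a single scalar multiplier.
Their main theorem says that a Gaussian information structure is optimal exactly when the centered actions $\sigma$ and state $\theta$ satisfy
\begin{equation}\label{eq:mu}
A_\Lambda \sigma = B_\Lambda \theta
\end{equation}
for a dual feasible diagonal matrix $\Lambda$ of multipliers.
The reduction needs a quadratic objective and a Gaussian state.
For other priors the SDP gives only an upper bound, and MU ask whether it is tight.
The example in Section~\ref{sec:ex} shows that it need not be, so the characterization has to take a different form.

We provide such a characterization, retaining only the ``L'' of LQG.
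Agent $i$'s marginal payoff is the $i$-th block of $R\theta-Qa$, where $Q+Q^\top$ is positive definite, as in MU.
The state has finite variance and is otherwise arbitrary.
The objective $v$ is continuous, has a uniformly Lipschitz gradient in actions, and satisfies mild integrability conditions.
Actions may be multidimensional.

Two objects enter the result.
The first is agent $i$'s \emph{index} $z_i$, a function of her signal that is determined by a linear system adjoint to the equilibrium conditions.
The second is a \emph{schedule} $J=(J_1,\ldots,J_n)$, a profile of monotone Lipschitz maps from indices to actions.
Our main theorem states that an information structure is optimal if and only if, for some schedule, almost surely,
\begin{equation}\label{eq:intro}
\sigma=J(z) \quad\text{and}\quad
z\in\argmax_{z'}\Bigl\{v(J(z'),\theta)+\bigl(z'-\kappa J(z')\bigr)^\top\bigl(R\theta-QJ(z')\bigr)\Bigr\},
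\end{equation}
where $\kappa$ is a constant fixed by the primitives.
An optimal structure exists, one schedule works for all optimal structures, and no constraint qualification is required.
In LQG problems the schedule can be taken linear, and \eqref{eq:intro} gives back \eqref{eq:mu} provided that each agent's marginal payoff varies with the state.

Because the condition is necessary, it has implications for problems that cannot be solved explicitly.
Suppose that actions are scalar and the objective is state-independent and strongly convex in each action separately.
This covers welfare maximization without pure externalities.
Then, under every prior, the optimal action profile reveals the vector $R\theta$ of personal states.
If this vector has a density, the optimal outcome is unique, and each action is a monotone function of one partial derivative of a convex potential.
Thus the state-identifiability and noise-freeness that MU find in this setting do not depend on normality.

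The amount of information given to each individual does depend on the prior.
In a regular bipartite network with a common state and strategic substitutes, full disclosure maximizes welfare up to a total externality of $1/3$ whenever the support of the prior contains an interval.
For a symmetric binary state, the cutoff is $\sqrt2-1$.
Between that cutoff and $1/2$, it is optimal to inform one side of the network and tell the other nothing.

Mathematically, the key step is to exchange the roles of actions and multipliers.
The usual dual assigns a multiplier to each recommended action, and such multipliers may have to be infinite.
We assign an action to each index.
The Lagrangian is then strongly convex in the dual variable, and minimizing it is a team decision problem in the sense of \citet{radner1962}.
This gives bounds on dual solutions that survive the passage from finitely many indices to a continuum.
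A result from monotone operator theory then lets us regularize the limit, one agent at a time.

\medskip

{\it Related literature.}
Besides MU, the closest paper is \citet{sy2023}.
They study games with concave payoffs, let each multiplier be a function of the recommended action, and use the resulting bound to certify solutions, including solutions for non-Gaussian priors.
The sufficiency half of our theorem is a version of their certification principle.
Our contribution is the other half: with linear best responses, a certificate always exists once it is written as a schedule, and it is monotone and Lipschitz.
Example~\ref{ex:degenerate} shows that real-valued functions of actions would not suffice.
\citet{abs2023} develop a duality based on optimal transport for several receivers who do not interact strategically.

Much more is known with one receiver.
\citet{dm2019} and \citet{dk2024} characterize optimal signals through prices on states, and \citet{kcw2023} obtain multipliers and a first-order condition for nonlinear preferences; Corollary~\ref{cor:foc} is a multi-agent counterpart of that condition.
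\citet{kx2022} and \citet{ks2024} study a transport problem that amounts to our model with one agent and a quadratic objective.
The latter paper allows any prior with finite variance and shows that the dual is solved by a maximal monotone set.
We owe to this work the use of monotone sets as dual variables, and of the minimality of Fitzpatrick functions \citep{ms2008} to obtain them.
Their proof perturbs an optimal plan and recomputes the receiver's posterior mean.
With several agents, such a perturbation moves everyone's equilibrium action, and we argue on the dual side instead.
Our use of multipliers as labels for signals is reminiscent of \citet{bd2024}, and our uniqueness argument follows the pattern of \citet{brenier1991}.

\medskip

{\it Organization.}
We start with a two-agent example in Section~\ref{sec:ex} and set up the general problem in Section~\ref{sec:model}.
The duality and the characterization are in Section~\ref{sec:main}.
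Sections~\ref{sec:nfsi} and~\ref{sec:network} derive the structural results and the network application, and Section~\ref{sec:disc} discusses limitations.
All proofs are in the appendices.

\section{Leading example}
\label{sec:ex}

Two agents choose investment levels $a_1,a_2\in\R$, and agent $i$ earns $(\theta-ba_j)a_i-a_i^2/2$.
The common state $\theta$ has mean zero and variance one, and $b\in[0,1)$ measures substitutability.
In equilibrium,
\begin{equation}\label{eq:exfoc}
\E[\theta-\sigma_i-b\sigma_j\mid\sigma_i]=0.
\end{equation}
Hence agent $i$'s expected payoff is $\E[\sigma_i^2]/2$, and a benevolent designer maximizes $\E[\sigma_1^2+\sigma_2^2]$.
Full disclosure yields $2/(1+b)^2$.
Informing only one agent yields $1$.

Suppose first that $\theta$ is Gaussian.
By Proposition~13 of MU and its proof, full disclosure is optimal if and only if $b\le1/3$.
For larger $b$, the designer does better with noisy signals whose errors cancel in the sum, and she obtains $1/(4b(1-b))$.
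At $b=2/5$ this is $25/24$, whereas full disclosure yields $50/49$.

Now keep $b=2/5$ and let $\theta=\pm1$ with equal probabilities.
For any Borel function $g$ of linear growth, \eqref{eq:exfoc} implies that the designer's payoff is at most
\[
\E\Bigl[\sup_{x,y\in\R}\bigl\{x^2+y^2+g(x)(\theta-x-by)+g(y)(\theta-y-bx)\bigr\}\Bigr].
\]
The SDP corresponds to linear $g$.
In that case the supremum is a multiple of $\theta^2$, so the bound cannot distinguish the two priors and is at least $25/24$.
Take instead the continuous odd function $g$ with slope $10/7$ on $[-5/7,5/7]$ and slope $24/7$ elsewhere.
As the proof of Proposition~\ref{prop:binary} verifies, the supremum then equals $50/49$ in both states.
Full disclosure is therefore optimal, and the SDP bound is not attained.

The successful multiplier is nonlinear, but it is increasing and has a Lipschitz inverse.
That inverse is what we call a schedule.
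The general theory shows that a schedule of this kind is always available.

\section{Model}
\label{sec:model}

Throughout, $[n]\equiv\{1,\ldots,n\}$, $|\cdot|$ is the Euclidean norm, and $\succ$ and $\succeq$ are the strict and weak semidefinite orders.
For a random vector $x$, we write $\|x\|\equiv(\E|x|^2)^{1/2}$.

\subsection{Setup}

Agent $i\in[n]$ chooses $a_i\in\R^{n_i}$, so an action profile $a$ lies in $\R^N$ with $N\equiv\sum_i n_i$.
The state $\theta\in\R^m$ has prior $\mu$.
Payoffs are
\[
u_i(a,\theta)\equiv a_i^\top\Bigl(R_i\theta-\sum_{j\ne i}Q_{ij}a_j\Bigr)-\frac12a_i^\top Q_{ii}a_i+\bar u_i(a_{-i},\theta),
\]
where $Q_{ii}$ is symmetric and the pure externality $\bar u_i$ does not affect behavior.
We call $R_i\theta$ agent $i$'s \emph{personal state}.
Stacking the blocks into matrices $Q$ and $R$, the vector of marginal payoffs is
\[
\phi(a,\theta)\equiv R\theta-Qa.
\]
Actions are \emph{scalar} if $n_i=1$ for all $i$, in which case we write $q_{ii}$ for $Q_{ii}$.
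The designer's objective is $v:\R^N\times\R^m\to\R$, and $\nabla v$ denotes its gradient in $a$.

\begin{basicassumption}
The game is strongly monotone, i.e., $Q+Q^\top\succ O$, and $\E|\theta|^2<\infty$.
The objective $v$ is continuous and is differentiable in $a$.
There is a constant $c$ such that $|\nabla v(a,\theta)-\nabla v(a',\theta)|\le c|a-a'|$ for all $a,a',\theta$.
Finally, $\E|v(0,\theta)|<\infty$ and $\E|\nabla v(0,\theta)|^2<\infty$.
\end{basicassumption}

This assumption is maintained everywhere.
It holds in every environment considered by MU.
It allows discrete, singular, and unbounded priors, as well as objectives that are neither convex nor concave.

An \emph{information structure} $\pi$ is a joint distribution of $\theta$ and private signals $\eta_1,\ldots,\eta_n$ under which $\theta$ has law $\mu$.
Let $\calH^\pi$ be the Hilbert space of square-integrable profiles $x=(x_1,\ldots,x_n)$ in which $x_i\in\R^{n_i}$ is a function of $\eta_i$.
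Strategy profiles are elements of $\calH^\pi$.

\subsection{Bayes Nash equilibrium and its adjoint}

Since $Q_{ii}\succ O$, a profile $\sigma\in\calH^\pi$ is a Bayes Nash equilibrium (BNE) if and only if
\begin{equation}\label{eq:bne}
\E[\phi_i(\sigma,\theta)\mid\eta_i]=0,\quad\forall i\in[n].
\end{equation}
We pair this system with an adjoint system for $\lambda\in\calH^\pi$:
\begin{equation}\label{eq:adj}
\E[\psi_i(\sigma,\lambda,\theta)\mid\eta_i]=0,\quad\forall i\in[n],
\quad\text{where}\quad \psi(a,\lambda,\theta)\equiv\nabla v(a,\theta)-Q^\top\lambda.
\end{equation}

\begin{lemma}\label{lem:bne}
For every $\pi$, the system \eqref{eq:bne}--\eqref{eq:adj} has a unique solution $(\sigma^\pi,\lambda^\pi)\in\calH^\pi\times\calH^\pi$.
Both $\|\sigma^\pi\|$ and $\|\lambda^\pi\|$ are bounded uniformly in $\pi$.
\end{lemma}

The statement about $\sigma^\pi$ is standard \citep{radner1962,ui2016}.
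The adjoint $\lambda^\pi$ is the BNE of an auxiliary game in which all links are reversed and the designer's marginal payoffs replace the personal states.
It measures the value of influencing each agent: a small subsidy $s\in\calH^\pi$ added to marginal payoffs changes the designer's payoff by $\E[s^\top\lambda^\pi]$ to first order.
In this sense, it is an incomplete-information analogue of the centrality in \citet{bcz2006}.

\subsection{Information design}

The designer solves
\begin{equation}\label{eq:P}
\vp\equiv\sup_\pi\E[v(\sigma^\pi,\theta)].\tag{P}
\end{equation}
This value is finite by Lemma~\ref{lem:bne}, and $\pi$ is \emph{optimal} if it attains $\vp$.
The joint law of $(\sigma^\pi,\theta)$ is the \emph{outcome} of $\pi$.
Replacing each signal $\eta_i$ by $\sigma_i^\pi$ preserves \eqref{eq:bne}, and hence the outcome.
We call the result the \emph{direct version} of $\pi$.

\section{Main results}
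\label{sec:main}

Fix any constants $\kappa\ge0$ and $\epsilon>0$ such that
\begin{equation}\label{eq:kappa}
a\mapsto v(a,\theta)+\kappa a^\top Qa-\epsilon|a|^2\quad\text{is convex for every }\theta.
\end{equation}
Such constants exist.
If $\rho>0$ is the smallest eigenvalue of $(Q+Q^\top)/2$, it is enough that $\kappa\rho\ge c/2+\epsilon$.
Define the Lagrangian
\[
L(a,z,\theta)\equiv v(a,\theta)+(z-\kappa a)^\top\phi(a,\theta),\quad z\in\R^N.
\]
The term $\kappa a^\top\phi$ has mean zero in every equilibrium, a fact that MU use to transform quadratic objectives.
Here it serves to make $L$ strongly convex in $a$.
The \emph{index profile} of $\pi$ is
\[
z^\pi\equiv\lambda^\pi+\kappa\sigma^\pi\in\calH^\pi.
\]

\begin{definition}
A \emph{schedule} is a map $J(z)=(J_1(z_1),\ldots,J_n(z_n))$ in which each $J_i:\R^{n_i}\to\R^{n_i}$ satisfies
\begin{equation}\label{eq:schedule}
(s-t)^\top Q_{ii}\bigl(J_i(s)-J_i(t)\bigr)\ge\epsilon|J_i(s)-J_i(t)|^2,\quad\forall s,t\in\R^{n_i}.
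\end{equation}
The set of schedules is denoted by $\calJ$.
\end{definition}

Every schedule is Lipschitz.
With scalar actions, \eqref{eq:schedule} says precisely that $J_i$ is nondecreasing with slope at most $q_{ii}/\epsilon$.
For $J\in\calJ$, let
\[
\ell_J(z,\theta)\equiv L(J(z),z,\theta)\quad\text{and}\quad p_J(\theta)\equiv\sup_{z\in\R^N}\ell_J(z,\theta).
\]
The function $p_J$ may take the value $+\infty$.
It is lower semicontinuous and bounded below by the integrable function $\ell_J(0,\cdot)$.
Our dual problem is
\begin{equation}\label{eq:D}
\vd\equiv\inf_{J\in\calJ}\E[p_J(\theta)].\tag{D}
\end{equation}
Both $\calJ$ and the objective of \eqref{eq:D} are convex.
The next lemma gives weak duality and identifies two sources of slack.

\begin{lemma}\label{lem:gap}
For every schedule $J$ and information structure $\pi$,
\begin{equation}\label{eq:gap}
\E[p_J(\theta)]-\E[v(\sigma^\pi,\theta)]\ \ge\ \E\bigl[p_J(\theta)-\ell_J(z^\pi,\theta)\bigr]+\epsilon\|J(z^\pi)-\sigma^\pi\|^2\ \ge\ 0.
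\end{equation}
If some $z\in\calH^\pi$ satisfies $\sigma^\pi=J(z)$ and $\ell_J(z,\theta)=p_J(\theta)$ a.s., then $\pi$ solves \eqref{eq:P} and $J$ solves \eqref{eq:D}.
\end{lemma}

The substantive step is to show that the slack can always be eliminated.

\begin{proposition}\label{prop:dual}
The supremum in \eqref{eq:P} and the infimum in \eqref{eq:D} are attained, and $\vp=\vd$.
\end{proposition}

To see the idea, restrict each index to a finite set.
Imagine that the designer draws an index profile conditional on the state, and that an adversarial team, whose $i$-th member sees only $z_i$, chooses actions to minimize $\E[L]$.
One option for the team is to play the BNE of the original game with signals $z_i$.
This makes the multiplier term vanish in expectation and holds the designer to at most $\vp$.
Since $L$ is convex in $a$, the team has a single deterministic rule that holds her to $\vp$ however she draws the indices.
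Since $L$ is \emph{strongly} convex, this rule has linear growth, with a constant independent of the finite set.
We can therefore take a limit, and it remains to make the limit monotone.

We now state the main theorem.

\begin{theorem}\label{thm:main}
An information structure $\pi$ is optimal if and only if there is a schedule $J$ such that
\begin{equation}\label{eq:opt}
\sigma^\pi=J(z^\pi)\quad\text{and}\quad z^\pi\in\argmax_{z\in\R^N}\ell_J(z,\theta)\quad\text{a.s.}\tag{OPT}
\end{equation}
Moreover, every solution $J$ of \eqref{eq:D} satisfies \eqref{eq:opt} with every optimal $\pi$, and every schedule that satisfies \eqref{eq:opt} with some $\pi$ solves \eqref{eq:D}.
\end{theorem}

We say that $J$ \emph{certifies} $\pi$ when \eqref{eq:opt} holds.
The theorem describes all optimal structures at once.
In each state the designer selects indices from a set of maximizers, and agent $i$ responds to her own index according to $J_i$.
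By \eqref{eq:gap}, the conclusion is also stable: if $J$ solves \eqref{eq:D} and $\pi$ is within $\delta$ of optimal, the two slack terms sum to at most $\delta$.

With scalar actions, \eqref{eq:opt} implies an equation that is the nonlinear counterpart of \eqref{eq:mu}.
Let $\gamma_i(s)\equiv\limsup_{t\downarrow0}(J_i(s+t)-J_i(s))/t$, which lies in $[0,q_{ii}/\epsilon]$.

\begin{corollary}\label{cor:foc}
Suppose that actions are scalar and $J$ certifies $\pi$.
Then, for every $i$,
\begin{equation}\label{eq:foc}
\bigl(1-\kappa\gamma_i(z_i^\pi)\bigr)\,\phi_i(\sigma^\pi,\theta)+\gamma_i(z_i^\pi)\,\psi_i(\sigma^\pi,\lambda^\pi,\theta)=0\quad\text{a.s.}
\end{equation}
\end{corollary}

Under any information structure, $\phi_i$ and $\psi_i$ have mean zero given $\eta_i$.
Under an optimal one, they are also proportional state by state, with weights that agent $i$ knows.
This holds even if the indices have atoms at kinks of the schedule.

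We next recover the LQG characterization.
Following MU, center the state and write $v=a^\top Va+a^\top W\theta$ with $V$ symmetric.
For a diagonal matrix $\Lambda$, set
\[
A_\Lambda\equiv\frac{\Lambda Q+Q^\top\Lambda}{2}-V\quad\text{and}\quad B_\Lambda\equiv\frac{\Lambda R+W}{2}.
\]

\begin{corollary}\label{cor:gauss}
Suppose that actions are scalar, $\theta$ is Gaussian with mean zero, and $v=a^\top Va+a^\top W\theta$.
\begin{enumerate}[\rm i).]
\item Problem \eqref{eq:D} has a linear solution $J(z)=Dz$, with $D$ diagonal.
\item If $\Var[R_i\theta]>0$ for all $i$, then $D$ is invertible, and $\Lambda\equiv D^{-1}-\kappa I$ satisfies $A_\Lambda\succeq O$.
An information structure $\pi$, Gaussian or not, is then optimal if and only if $A_\Lambda\sigma^\pi=B_\Lambda\theta$ a.s.
\end{enumerate}
\end{corollary}

A zero slope in $D$ stands for an infinite multiplier.
The following example shows that this case has to be allowed.

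\begin{example}\label{ex:degenerate}
Let $n=1$, $Q=1$, $R=O$, and $v=a\theta_1$, with $\theta$ standard Gaussian.
The agent always plays $0$, so every structure is optimal, and $J\equiv0$ certifies all of them.
However, $B_\Lambda\theta=\theta_1/2$ for every $\Lambda$, so \eqref{eq:mu} fails.
The necessity part of Theorem~3 in MU thus requires some nondegeneracy condition.\footnote{Their proof establishes strict feasibility of the dual SDP. This gives equal values and a primal solution, but not a dual solution.}
A nonlinear multiplier $g:\R\to\R$ does not help, since $a=0$ can maximize $a\theta_1-g(a)a$ only when $\theta_1\le g(1)$.
\end{example}

\section{Noise-freeness and state-identifiability}
\label{sec:nfsi}

In MU's terminology, $\pi$ is \emph{noise-free} if $\sigma^\pi$ is a.s.\ a function of $\theta$, and \emph{state-identifiable} if $\theta$ is a.s.\ a function of $\sigma^\pi$.
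They obtain these properties by inverting the matrices in \eqref{eq:mu}.
Theorem~\ref{thm:main} yields them for general priors.
Say that a state-independent objective $v$ is \emph{strongly convex in $a_i$} if, for some $\delta>0$, the function $a_i\mapsto v(a)-\delta a_i^2$ is convex for every $a_{-i}$.
Joint convexity is not required.

\begin{proposition}\label{prop:nfsi}
Suppose that actions are scalar and $v$ does not depend on $\theta$.
\begin{enumerate}[\rm i).]
\item If $v$ is strongly convex in $a_i$, then under every optimal $\pi$, the personal state $R_i\theta$ is a.s.\ a function of $\sigma^\pi$.
If this holds for all $i$ and $R$ has rank $m$, every optimal $\pi$ is state-identifiable.
\item Suppose that $v$ is strongly convex in each $a_i$ and that $R\theta$ has a density on $\R^n$.
Then there are a convex function $p:\R^n\to\R\cup\{+\infty\}$ and nondecreasing Lipschitz functions $h_i:\R\to\R$ such that $\pi$ is optimal if and only if
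\begin{equation}\label{eq:brenier}
\sigma_i^\pi=h_i\bigl(\partial_ip(R\theta)\bigr)\quad\text{a.s.},\quad\forall i\in[n].
\end{equation}
In particular, the optimal outcome is unique and noise-free.
\end{enumerate}
\end{proposition}

Part (i) comes from solving \eqref{eq:foc} for $R_i\theta$.
In part (ii), $p$ is the price that the dual attaches to a vector of personal states, and its gradient is the adjoint $\lambda^\pi$.
The designer can implement the optimum by telling each agent the marginal price of her own personal state.

\begin{example}
Let actions be scalar and $\bar u_i\equiv0$, and suppose that the designer maximizes $\sum_iw_iu_i$ with positive weights.
By \eqref{eq:bne}, $\E[u_i]=q_{ii}\E[\sigma_i^2]/2$ in every equilibrium.
The problem is therefore equivalent to one with $v=\sum_iw_iq_{ii}a_i^2$, and Proposition~\ref{prop:nfsi} applies.
Similarly, if $R=I$ and $W$ is diagonal, the objective $a^\top Va+a^\top W\theta$ has the same equilibrium value as $a^\top\tilde Va$, where $\tilde V=V+(WQ+Q^\top W)/2$.
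The proposition applies whenever $\tilde V$ has a positive diagonal.
This extends the corresponding conclusions of Corollaries~9 and~10 in MU, with nonsingular normality replaced by the existence of a density.
\end{example}

\section{Applications to network games}
\label{sec:network}

Let $G$ be the adjacency matrix of an undirected network in which every agent has $d\ge1$ neighbors, and let $\nu<0$ be its smallest eigenvalue.
Actions are scalar and the state $\theta\in\R$ is common, so that $R=\1$ and $Q=I-\beta G$, where $|\beta|d<1$.
The designer maximizes utilitarian welfare without pure externalities, which is equivalent to $v=|a|^2$.
We take $\kappa=0$ and $\epsilon=1$, so each $J_i$ is a nondecreasing function with slope at most one.

\begin{proposition}\label{prop:interval}
If $\beta\ge-1/(d-2\nu)$, full disclosure is optimal under every prior.
If the support of the prior contains a nondegenerate interval, this condition is also necessary.
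\end{proposition}

This is the cutoff that MU derive for Gaussian states on transitive networks.
It applies much more widely because optimality of full disclosure forces the schedule to be linear on a rescaled copy of the support.
When the support has gaps, the schedule is free to bend, and the cutoff can move.

To see by how much, let $G$ be bipartite and write $b\equiv-\beta d$.
Then $\nu=-d$, and the condition in Proposition~\ref{prop:interval} reads $b\le1/3$.
\emph{One-sided disclosure} reveals the state to all agents on one side of the network and nothing to the others.

\begin{proposition}\label{prop:binary}
Suppose that $G$ is regular and bipartite, $\theta=\pm1$ with equal probabilities, and $0\le b<1$.
Full disclosure is optimal if and only if $b\le\sqrt2-1$.
One-sided disclosure is optimal if $\sqrt2-1\le b\le1/2$.
Consequently, for $b\le1/2$,
\[
\vp=n\cdot\max\Bigl\{\frac1{(1+b)^2},\ \frac12\Bigr\}.
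\]
\end{proposition}

Both regimes are certified by piecewise linear schedules with two kinks.
For two agents and $1/3<b<1/2$, the value is strictly below the SDP bound $1/(4b(1-b))$.
Intuitively, the Gaussian solution gives each agent a somewhat noisy signal and makes the errors cancel.
With a binary state, exact cancellation is costly to arrange, and over this range the designer prefers to inform each agent fully or not at all.

\section{Discussion}
\label{sec:disc}

Under our Basic Assumption, neither normality nor a quadratic objective is needed for an exact dual characterization of optimal information.
What those assumptions provide is a linear schedule, and with it a finite-dimensional problem.
Two limitations remain.

\medskip

{\it Beyond linear best responses.}
Our argument uses linearity to make $L$ convex in $a$ for all $z$ with a single constant $\kappa$.
If $\phi$ is nonlinear, the curvature of $z^\top\phi$ grows with $z$, and the proof breaks down.
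We also do not cover constrained actions or objectives with kinks.

\medskip

{\it Computation.}
Problem \eqref{eq:D} is convex but infinite-dimensional, and evaluating $p_J$ requires a maximization that is generally not concave.
We make no claim of efficient computation.
Even in the leading example, we have not determined the value for the binary prior when $b>1/2$.

\appendix
\numberwithin{equation}{section}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theHlemma}{A\arabic{lemma}}

\section{Proofs of main results}

We first record two facts from monotone operator theory.
A set $\Gamma\subseteq\R^r\times\R^r$ is \emph{monotone} if $(a-a')^\top(y-y')\ge0$ for all $(a,y),(a',y')\in\Gamma$.
It is \emph{maximal monotone} if no monotone set strictly contains it.
Its \emph{Fitzpatrick function} is
\[
F_\Gamma(a,y)\equiv\sup_{(a',y')\in\Gamma}\{a^\top y'+a'^\top y-a'^\top y'\}.
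\]

\begin{lemma}\label{lem:known}
\begin{enumerate}[\rm i).]
\item If $f:\R^r\times\R^r\to\R\cup\{+\infty\}$ is convex and $f(a,y)\ge a^\top y$ everywhere, then $F_\Gamma\le f$ for some maximal monotone $\Gamma$.
\item If $\Gamma$ is maximal monotone and $\epsilon>0$, then for each $w\in\R^r$ exactly one $(a,y)\in\Gamma$ satisfies $y+\epsilon a=w$.
\end{enumerate}
\end{lemma}

For part (i), Zorn's lemma gives a minimal convex function between $a^\top y$ and $f$, and \citet{ms2008} prove that every minimal convex function above $a^\top y$ is the Fitzpatrick function of a maximal monotone set.
Part (ii) is the theorem of \citet{minty1962}.
We use these facts through the following selection lemma.

\begin{lemma}\label{lem:select}
Let $H:\R^r\times\R^r\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $S\equiv\{(a,y):H(a,y)\le a^\top y\}$.
Suppose that for each $w\in\R^r$ some $(a,y)\in S$ satisfies $y+\epsilon a=w$.
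Then there is a map $j:\R^r\to\R^r$ such that, for all $w,w'$,
\[
(j(w),\,w-\epsilon j(w))\in S\quad\text{and}\quad(w-w')^\top(j(w)-j(w'))\ge\epsilon|j(w)-j(w')|^2.
\]
\end{lemma}

\begin{proof}
Define the convex function $f(a,y)\equiv\sup_{a',y'}\{a^\top y'+a'^\top y-H(a',y')\}$.
Given $(a,y)$, choose $(a',y')\in S$ with $y'+\epsilon a'=y+\epsilon a$.
Then
\[
f(a,y)\ge a^\top y'+a'^\top y-a'^\top y'=a^\top y-(a-a')^\top(y-y')=a^\top y+\epsilon|a-a'|^2\ge a^\top y.
\]
Lemma~\ref{lem:known} provides a maximal monotone $\Gamma$ with $F_\Gamma\le f$.
As $H$ is proper, convex, and lower semicontinuous, the Fenchel--Moreau theorem gives, for $(a',y')\in\Gamma$,
\[
H(a',y')=\sup_{a,y}\{a^\top y'+a'^\top y-f(a,y)\}\le\sup_{a,y}\{a^\top y'+a'^\top y-F_\Gamma(a,y)\}\le a'^\top y'.
\]
Thus $\Gamma\subseteq S$.
Let $j(w)$ be the unique $a$ with $(a,w-\epsilon a)\in\Gamma$.
The claimed inequality is the monotonicity of $\Gamma$.
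\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bne}}

Conditions \eqref{eq:bne} and \eqref{eq:adj} say that, for all $x\in\calH^\pi$,
\[
\E[x^\top Q\sigma]=\E[x^\top R\theta]\quad\text{and}\quad\E[x^\top Q^\top\lambda]=\E[x^\top\nabla v(\sigma,\theta)].
\]
The bilinear forms on the left are bounded, and $\E[x^\top Qx]\ge\rho\|x\|^2$.
The Lax--Milgram theorem gives a unique $\sigma^\pi$, with $\|\sigma^\pi\|\le\|R\theta\|/\rho$.
It then gives a unique $\lambda^\pi$, with $\|\lambda^\pi\|\le(\|\nabla v(0,\theta)\|+c\|\sigma^\pi\|)/\rho$.
\QED

\subsection*{Proof of Lemma~\ref{lem:gap}}

By the Basic Assumption, $L(a,z,\theta)$ is integrable and $\nabla_aL(a,z,\theta)$ is square-integrable whenever $a$ and $z$ are square-integrable.
By \eqref{eq:bne},
\begin{equation}\label{eq:vanish}
\E[L(\sigma^\pi,z,\theta)]=\E[v(\sigma^\pi,\theta)],\quad\forall z\in\calH^\pi.
\end{equation}
By \eqref{eq:kappa},
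\begin{equation}\label{eq:convex}
L(a',z,\theta)\ge L(a,z,\theta)+(a'-a)^\top\nabla_aL(a,z,\theta)+\epsilon|a'-a|^2,
\end{equation}
where
\begin{equation}\label{eq:grad}
\nabla_aL(a,z,\theta)=\psi(a,z-\kappa a,\theta)-\kappa\phi(a,\theta).
\end{equation}
At $(a,z)=(\sigma^\pi,z^\pi)$, this gradient is orthogonal to $\calH^\pi$ by \eqref{eq:bne} and \eqref{eq:adj}.
Since $J$ is Lipschitz and acts agent by agent, $J(z^\pi)\in\calH^\pi$.
Taking $a'=J(z^\pi)$ in \eqref{eq:convex} and using \eqref{eq:vanish}, we obtain
\[
\E[\ell_J(z^\pi,\theta)]\ge\E[v(\sigma^\pi,\theta)]+\epsilon\|J(z^\pi)-\sigma^\pi\|^2,
\]
which is \eqref{eq:gap}.
In particular, $\vp\le\vd$.
Under the hypothesis of the last claim, \eqref{eq:vanish} gives $\E[p_J(\theta)]=\E[L(\sigma^\pi,z,\theta)]=\E[v(\sigma^\pi,\theta)]$, so both $\pi$ and $J$ are optimal.
\QED

\subsection*{Proof of Proposition~\ref{prop:dual}}

Applying \eqref{eq:convex} at the zero action profile and taking expectations, we find a constant $C$ such that, for all nonrandom $a$ and $z$,
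\begin{equation}\label{eq:coercive}
\E[L(a,z,\theta)]\ge\epsilon|a|^2-C(1+|z|)(1+|a|).
\end{equation}

\medskip
\noindent{\it Step 1: Finitely many indices.}
Let $F=\prod_iF_i$, where each $F_i\subset\R^{n_i}$ is finite and nonempty.
A \emph{rule} is a profile $x$ of maps $x_i:F_i\to\R^{n_i}$, and we write $x(z)=(x_i(z_i))_{i\in[n]}$.
Rules form a finite-dimensional space.
For $\tau>0$, define
\[
\Phi_F(x)\equiv\E\Bigl[\max_{z\in F}L(x(z),z,\theta)\Bigr],\qquad
\Phi_F^\tau(x)\equiv\E\Bigl[\tau\log\sum_{z\in F}e^{L(x(z),z,\theta)/\tau}\Bigr].
\]
We claim that some rule satisfies
\begin{equation}\label{eq:finite}
\Phi_F(x)\le\vp+\tau\log|F|.
\end{equation}

Both functions are finite, and $\Phi_F\le\Phi_F^\tau$.
On bounded sets of rules, their integrands are Lipschitz in $x$, with a constant proportional to $1+|\theta|+|\nabla v(0,\theta)|$.
Hence both are continuous, and $\Phi_F^\tau$ can be differentiated under the expectation.
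By \eqref{eq:coercive}, $\Phi_F^\tau$ is coercive, so it has a minimizer $x$.

Let $\pi$ be the information structure that draws $z\in F$, given $\theta$, with probability $w(z\mid\theta)$ proportional to $e^{L(x(z),z,\theta)/\tau}$, and sends $z_i$ to agent $i$.
The first-order condition with respect to $x_i(s)$ is
\[
\E\bigl[1_{\{z_i=s\}}\nabla_{a_i}L(x(z),z,\theta)\bigr]=0,\quad\forall i\in[n],\ s\in F_i.
\]
Thus $\nabla_aL(x(z),z,\theta)$ is orthogonal to $\calH^\pi$.
Using \eqref{eq:convex} with $a=x(z)$ and $a'=\sigma^\pi$, and then \eqref{eq:vanish},
\[
\E[L(x(z),z,\theta)]\le\E[L(\sigma^\pi,z,\theta)]=\E[v(\sigma^\pi,\theta)]\le\vp.
\]
Finally, the definition of $w$ gives
\[
\Phi_F^\tau(x)=\E[L(x(z),z,\theta)]+\tau\E[-\log w(z\mid\theta)],
\]
and the last expectation is a conditional entropy, which is at most $\log|F|$.
This proves \eqref{eq:finite}.

\medskip
\noindent{\it Step 2: Passing to the limit.}
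Choose finite sets $F_i^k$ that contain $0$ and increase to $\mathbb{Q}^{n_i}$, and let $F^k=\prod_iF_i^k$.
By Step 1, there are rules $x^k$ with $\Phi_{F^k}(x^k)\le\vp+1/k$.
For $s\in F_i^k$, apply \eqref{eq:coercive} at the index profile $z$ with $z_i=s$ and $z_{-i}=0$.
Since $\E[L(x^k(z),z,\theta)]\le\vp+1$, we obtain
\begin{equation}\label{eq:growth}
|x_i^k(s)|\le C'(1+|s|),
\end{equation}
with $C'$ independent of $k$ and $s$.
Along a diagonal subsequence, each $x_i^k$ therefore converges pointwise on $\mathbb{Q}^{n_i}$ to a map $x_i$ that also satisfies \eqref{eq:growth}.

For $k\ge l$, we have $\Phi_{F^l}(x^k)\le\Phi_{F^k}(x^k)$.
Hence $\Phi_{F^l}(x)\le\vp$ for every $l$, by continuity.
Define, for every $\theta\in\R^m$,
\[
P(\theta)\equiv\sup_{z\in\mathbb{Q}^N}L(x(z),z,\theta)\in\R\cup\{+\infty\}.
\]
Monotone convergence yields $\E[P(\theta)]\le\vp$.

Let $S_i$ be the closure of $\{(x_i(s),s):s\in\mathbb{Q}^{n_i}\}$.
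By \eqref{eq:growth} and the continuity of $L$, these sets have two properties.
\begin{enumerate}[(a)]
\item For each $i$ and each $z_i\in\R^{n_i}$, there is an $a_i$ with $(a_i,z_i)\in S_i$.
\item $L(a,z,\theta)\le P(\theta)$ for all $\theta$ whenever $(a_i,z_i)\in S_i$ for all $i$.
\end{enumerate}

\medskip
\noindent{\it Step 3: Monotone selection.}
Take any sets $S_1,\ldots,S_n$ satisfying (a) and (b), and fix $i$.
We show that $S_i$ can be replaced by a set $\{(J_i(z_i),z_i):z_i\in\R^{n_i}\}$, with $J_i$ satisfying \eqref{eq:schedule}, so that both properties are preserved.

Make the invertible linear change of variables from $(a_i,z_i)$ to $(a_i,y)$, where $y=Q_{ii}z_i-\epsilon a_i$.
Define
\[
H(a_i,y)\equiv\sup\bigl\{L(a,z,\theta)+a_i^\top y-P(\theta)\bigr\},
\]
where the supremum runs over all $\theta$ with $P(\theta)<\infty$ and all $(a_j,z_j)\in S_j$, $j\ne i$.
This index set is nonempty.
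Since $Q_{ii}$ is symmetric,
\[
L(a,z,\theta)+a_i^\top y=\bigl[v(a,\theta)+\kappa a^\top\! Qa-\epsilon|a_i|^2-\kappa a^\top\! R\theta\bigr]+\bigl[z^\top\!(R\theta-Qa)+z_i^\top Q_{ii}a_i\bigr].
\]
With the other variables held fixed, the first bracket is convex in $a_i$ by \eqref{eq:kappa}.
The second is affine in $(a_i,z_i)$, because its only bilinear term cancels.
Hence $H$ is a supremum of finite convex functions of $(a_i,y)$, so it is convex and lower semicontinuous.

By construction, $H(a_i,y)\le a_i^\top y$ if and only if the pair $(a_i,z_i)$ satisfies the inequality in (b) for all $\theta$ and all $(a_j,z_j)\in S_j$, $j\ne i$.
Since $y+\epsilon a_i=Q_{ii}z_i$, properties (a) and (b) imply the hypothesis of Lemma~\ref{lem:select}.
With $j$ as in that lemma, $J_i(z_i)\equiv j(Q_{ii}z_i)$ has the required properties.

Making this replacement for $i=1,\ldots,n$ in turn produces a schedule $J$ with $p_J\le P$.
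Thus $\E[p_J(\theta)]\le\vp$.
By Lemma~\ref{lem:gap}, $J$ solves \eqref{eq:D} and $\vd=\vp$.

\medskip
\noindent{\it Step 4: A primal solution.}
Let $\pi_k$ have values tending to $\vp$, and denote its equilibrium and index profile by $\sigma^k$ and $z^k$.
With $J$ from Step 3, \eqref{eq:gap} gives
\[
\E[p_J(\theta)-\ell_J(z^k,\theta)]\to0\quad\text{and}\quad\|J(z^k)-\sigma^k\|\to0.
\]
By Lemma~\ref{lem:bne}, $\|z^k\|$ is bounded.
Along a subsequence, $(z^k,\theta)$ converges in distribution to some $(z,\theta)$, where $\theta$ has law $\mu$ and $\|z\|<\infty$.
The function $p_J-\ell_J$ is nonnegative and lower semicontinuous, so the portmanteau theorem gives $\ell_J(z,\theta)=p_J(\theta)$ a.s.

For any bounded continuous $g:\R^{n_i}\to\R^{n_i}$, \eqref{eq:bne} gives $\E[g(z_i^k)^\top\phi_i(\sigma^k,\theta)]=0$.
Therefore $\E[g(z_i^k)^\top\phi_i(J(z^k),\theta)]\to0$.
These integrands are a fixed continuous function of $(z^k,\theta)$ and have bounded second moments.
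Passing to the limit, we conclude that $\E[\phi_i(J(z),\theta)\mid z_i]=0$.
Thus $J(z)$ is the BNE of the structure that sends $z_i$ to agent $i$.
By the last claim of Lemma~\ref{lem:gap}, this structure is optimal.
\QED

\subsection*{Proof of Theorem~\ref{thm:main}}

If \eqref{eq:opt} holds, Lemma~\ref{lem:gap} with $z=z^\pi$ shows that $\pi$ is optimal and $J$ solves \eqref{eq:D}.
Conversely, let $\pi$ be optimal and let $J$ be any solution of \eqref{eq:D}; one exists by Proposition~\ref{prop:dual}.
The left-hand side of \eqref{eq:gap} is $\vd-\vp=0$.
Both slack terms must then vanish, which is \eqref{eq:opt}.
\QED

\subsection*{Proof of Corollary~\ref{cor:foc}}

The function $\gamma_i$ is bounded and Borel.
Fix a realization at which \eqref{eq:opt} holds, and take $t_k\downarrow0$ along which the limit superior defining $\gamma_i(z_i^\pi)$ is achieved.
Raising $z_i^\pi$ by $t_k$ cannot increase $\ell_J$.
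Dividing the change by $t_k$ and letting $k\to\infty$, we obtain
\[
\partial_{z_i}L+\gamma_i(z_i^\pi)\,\partial_{a_i}L\le0\quad\text{at }(\sigma^\pi,z^\pi,\theta).
\]
Since $\partial_{z_i}L=\phi_i$, \eqref{eq:grad} shows that this expression is the left-hand side of \eqref{eq:foc}.
Its mean is zero by \eqref{eq:bne} and \eqref{eq:adj}, because $\gamma_i(z_i^\pi)$ is a function of $\eta_i$.
A nonpositive random variable with mean zero vanishes a.s.
\QED

\subsection*{Proof of Corollary~\ref{cor:gauss}}

We use the equality of the primal and dual SDP values in MU (Lemmas~2 and~3 and Proposition~2), but not dual attainment.
It provides diagonal matrices $\Lambda^k$ and symmetric matrices $C^k$ such that $\E[\theta^\top C^k\theta]\to\vp$ and, for all $(a,\theta)$,
\[
v(a,\theta)+(\Lambda^ka)^\top\phi(a,\theta)=-a^\top A_{\Lambda^k}a+2a^\top B_{\Lambda^k}\theta\le\theta^\top C^k\theta.
\]
Taking $\theta=0$ shows that $\Lambda^k_{ii}q_{ii}\ge V_{ii}$, while \eqref{eq:kappa} gives $V_{ii}+\kappa q_{ii}\ge\epsilon$.
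Hence $D^k\equiv(\Lambda^k+\kappa I)^{-1}$ has diagonal entries in $(0,q_{ii}/\epsilon]$ and defines a schedule.
If $a=D^kz$, then $z-\kappa a=\Lambda^ka$, so $0\le p_{D^k}(\theta)\le\theta^\top C^k\theta$.
Along a subsequence, $D^k$ converges to a linear schedule $D$, and $p_D\le\liminf_kp_{D^k}$ pointwise.
Fatou's lemma gives $\E[p_D(\theta)]\le\vp$, proving (i).

Suppose that $D_{ii}=0$, and let $e_i$ be the $i$-th unit vector.
Then $\ell_D(te_i,\theta)=tR_i\theta$ for all $t$, so finiteness of $p_D$ forces $R_i\theta=0$ a.s.
Under the hypothesis of (ii), $D$ is therefore invertible, and
\[
\ell_D(z,\theta)=-a^\top A_\Lambda a+2a^\top B_\Lambda\theta\quad\text{at }a=Dz.
\]
Since $p_D$ is finite a.s., $A_\Lambda\succeq O$, and the maximizers are the solutions of $A_\Lambda a=B_\Lambda\theta$.
Necessity now follows from Theorem~\ref{thm:main}.
Sufficiency follows from Lemma~\ref{lem:gap} with $z=D^{-1}\sigma^\pi$.
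\QED

\section{Proofs for Sections~\ref{sec:nfsi} and~\ref{sec:network}}

\subsection*{Proof of Proposition~\ref{prop:nfsi}}

Fix a solution $J$ of \eqref{eq:D}, and let $K_i(s)\equiv s-\kappa J_i(s)$.
Under any optimal $\pi$, Theorem~\ref{thm:main} gives $\sigma_i^\pi=J_i(z_i^\pi)$ and $\lambda_i^\pi=K_i(z_i^\pi)$.
Suppose that $v$ is strongly convex in $a_i$ with constant $\delta$.
Let $T_i$ be the closed set of all $s\in\R$ such that
\begin{equation}\label{eq:own}
q_{ii}\bigl(K_i(t)-K_i(s)\bigr)\bigl(J_i(t)-J_i(s)\bigr)\ge\delta\bigl(J_i(t)-J_i(s)\bigr)^2,\quad\forall t\in\R.
\end{equation}
This set does not depend on $\pi$.

We claim that $z_i^\pi\in T_i$ a.s.\ for every optimal $\pi$.
For rational $t$, put $\Delta a=J_i(t)-\sigma_i^\pi$ and $\Delta\lambda=K_i(t)-\lambda_i^\pi$, which are functions of $\eta_i$.
By \eqref{eq:opt} and strong convexity in $a_i$,
\[
0\ge\ell_J((t,z_{-i}^\pi),\theta)-\ell_J(z^\pi,\theta)\ge\psi_i\Delta a+\phi_i\Delta\lambda+\delta(\Delta a)^2-q_{ii}\Delta a\,\Delta\lambda,
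\]
where $\phi_i$ and $\psi_i$ are evaluated at $(\sigma^\pi,\lambda^\pi,\theta)$.
Taking expectations given $\eta_i$ removes the first two terms on the right.
Thus, a.s., the inequality in \eqref{eq:own} holds at $s=z_i^\pi$ for all rational $t$, and by continuity for all $t$.

For (i), replace $\pi$ by its direct version, which is also optimal.
Then $z^\pi$ and $\lambda^\pi$ are functions of $\sigma^\pi$.
For $s\in T_i$, divide \eqref{eq:own} by $(t-s)^2$ and let $t\downarrow s$ along a sequence achieving $\gamma_i(s)$.
This gives $q_{ii}(1-\kappa\gamma_i(s))\gamma_i(s)\ge\delta\gamma_i(s)^2$.
Hence $1-\kappa\gamma_i(s)>0$, whether or not $\gamma_i(s)=0$.
We can therefore solve \eqref{eq:foc} to get
\[
R_i\theta=(Q\sigma^\pi)_i-\frac{\gamma_i(z_i^\pi)}{1-\kappa\gamma_i(z_i^\pi)}\bigl(\nabla v(\sigma^\pi)-Q^\top\lambda^\pi\bigr)_i\quad\text{a.s.}
\]
The right-hand side is a function of $\sigma^\pi$.
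If this holds for all $i$ and $R$ has rank $m$, then $\theta$ is a function of $\sigma^\pi$ as well.

For (ii), let $K(z)=(K_i(z_i))_{i\in[n]}$ and define
\[
p(\omega)\equiv\sup_{z\in\R^n}\bigl\{v(J(z))+K(z)^\top(\omega-QJ(z))\bigr\},\quad\omega\in\R^n.
\]
This function is convex, and $p(R\theta)=p_J(\theta)$ is finite a.s.
The boundary of its convex domain is Lebesgue null, and so is the set of interior points at which it is not differentiable.
Since $R\theta$ has a density, $p$ is differentiable at $R\theta$ a.s.
By \eqref{eq:opt}, $\lambda^\pi=K(z^\pi)$ is a subgradient there, so $\lambda^\pi=\nabla p(R\theta)$ a.s.\ for every optimal $\pi$.

If $s,t\in T_i$ and $J_i(t)>J_i(s)$, then \eqref{eq:own} gives
\[
0<J_i(t)-J_i(s)\le\frac{q_{ii}}{\delta}\bigl(K_i(t)-K_i(s)\bigr).
\]
Hence $h_i(K_i(s))\equiv J_i(s)$ is a well-defined, nondecreasing, Lipschitz function on $K_i(T_i)$.
Extend it to $\R$ with the same properties.
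Every optimal $\pi$ then satisfies $\sigma_i^\pi=h_i(\lambda_i^\pi)$, which is \eqref{eq:brenier}.
Conversely, an optimal structure exists by Proposition~\ref{prop:dual}, and any $\pi$ satisfying \eqref{eq:brenier} has the same outcome as that structure.
\QED

\subsection*{Proof of Proposition~\ref{prop:interval}}

Put $\alpha\equiv2/(1-\beta d)>1$.
Under full disclosure, the equilibrium is $\sigma=\theta\1/(1-\beta d)$, and the index profile is $\lambda=2Q^{-1}\sigma=\alpha\sigma$.
Since $Q\sigma=\theta\1$ and $Q\lambda=2\sigma$, we have, for all $a$ and $z$,
\begin{equation}\label{eq:fullid}
L(a,z,\theta)-L(\sigma,\lambda,\theta)=|a-\sigma|^2-(z-\lambda)^\top Q(a-\sigma).
\end{equation}
If $\alpha Q\succeq I$, this identity shows that the schedule $J(z)=z/\alpha$ certifies full disclosure.

Conversely, suppose that full disclosure is optimal and the support contains an interval.
By Theorem~\ref{thm:main}, some schedule $J$ certifies it.
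Then $J_i(\lambda_i)=\lambda_i/\alpha$ a.s., and by continuity $J_i(s)=s/\alpha$ on the support of $\lambda_i$.
This support is the same for all $i$ and contains an open interval, in which $\lambda_i$ lies with positive probability.
Take such a realization at which \eqref{eq:opt} holds.
Setting $z=\lambda+\alpha y$ and $a=J(z)=\sigma+y$ in \eqref{eq:fullid} gives $|y|^2\le\alpha y^\top Qy$ for all small $y$.
Thus $\alpha Q\succeq I$.

Finally, $\alpha Q\succeq I$ means that $2(1-\beta\xi)\ge1-\beta d$ for every eigenvalue $\xi\in[\nu,d]$ of $G$.
This always holds if $\beta\ge0$.
If $\beta<0$, it is equivalent to $1+\beta(d-2\nu)\ge0$.
\QED

\subsection*{Proof of Proposition~\ref{prop:binary}}

Full disclosure has value $n/(1+b)^2$.
Under one-sided disclosure, informed agents play $\theta$ and the others play $0$.
The two sides have equal size by regularity, so the value is $n/2$.
This exceeds the value of full disclosure exactly when $b>\sqrt2-1$.
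It therefore suffices to prove the stated formula as an upper bound on $\vp$ for $b\le1/2$.

Let
\[
\alpha\equiv\max\Bigl\{\frac2{1+b},\frac{2b}{1-b}\Bigr\}\in[\sqrt2,2],\qquad
g(x)\equiv\alpha x+(2x-\alpha)_+-(-2x-\alpha)_+.
\]
The function $g$ is odd, with slope $\alpha$ on $[-\alpha/2,\alpha/2]$ and slope $\alpha+2$ elsewhere.
Hence $J_i\equiv g^{-1}$ defines a schedule.
Writing $a=J(z)$ and summing over the $nd/2$ edges of $G$,
\begin{gather*}
\ell_J(z,\theta)=\frac1d\sum_{\text{edges }\{i,j\}}f_\theta(a_i,a_j),\quad\text{where}\\
f_\theta(x,y)\equiv x^2+y^2+g(x)(\theta-x-by)+g(y)(\theta-y-bx).
\end{gather*}
Since $f_{-1}(x,y)=f_1(-x,-y)$, Lemma~\ref{lem:gap} reduces the claim to showing that $f_1\le\max\{2/(1+b)^2,1\}$.

\medskip
\noindent{\it Case 1: $b\le\sqrt2-1$.}
Here $\alpha=2/(1+b)$.
Let $x^*=\alpha/2$, so that $f_1(x^*,x^*)=2/(1+b)^2$.
Put $s=x-x^*$ and $t=y-x^*$, and write $g(x)-g(x^*)=\alpha_1s$ and $g(y)-g(x^*)=\alpha_2t$ with $\alpha_1,\alpha_2\in[\alpha,\alpha+2]$.
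The two-agent version of \eqref{eq:fullid} gives
\[
f_1(x^*,x^*)-f_1(x,y)=(\alpha_1-1)s^2+(\alpha_2-1)t^2+b(\alpha_1+\alpha_2)st.
\]
This is nonnegative if $st\ge0$.
Otherwise we may assume $s>0$, in which case $\alpha_1=\alpha+2$.
The expression is affine in $\alpha_2$, so it is enough to check that the quadratic form is positive semidefinite at $\alpha_2=\alpha$ and at $\alpha_2=\alpha+2$.
The respective conditions are $b^2\le(\alpha-1)/(\alpha+1)$ and $b\le(\alpha+1)/(\alpha+2)$.
The first holds because $b^2\le(\sqrt2-1)/(\sqrt2+1)$ and $\alpha\ge\sqrt2$.
The second holds because $b\le1/2$.

\medskip
\noindent{\it Case 2: $\sqrt2-1\le b\le1/2$.}
Here $b=\alpha/(\alpha+2)$ and $\alpha(1-b)=2b$.
We show that $f_1\le1$.
The sum $g(x)+g(y)$ has the sign of $x+y$, so $f_1(x,y)\le f_{-1}(x,y)=f_1(-x,-y)$ when $x+y\le0$.
By this and symmetry, we may assume that $\Sigma\equiv x+y\ge0$ and $\Delta\equiv x-y\ge0$.
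Four regions remain.

\begin{enumerate}[(a)]
\item If $|y|\le\alpha/2\le x$, then, with $s=x-1$,
\[
f_1=1-(\alpha+1)s^2-(\alpha-1)y^2-2b(\alpha+1)sy.
\]
This is at most $1$ provided that $b^2(\alpha+1)\le\alpha-1$.
Substituting $b=\alpha/(\alpha+2)$ turns this condition into $\alpha^2\ge2$, which holds.

\item If $|y|\le x\le\alpha/2$, then
\[
f_1=\alpha\Sigma-\tfrac12(\alpha-1+b\alpha)\Sigma^2+\tfrac12(1-2b)\Delta^2.
\]
Raising $\Delta$ with $\Sigma$ fixed does not lower $f_1$.
Doing so until $x=\alpha/2$ leads to a point of region (a).

\item If $y\le-\alpha/2$, then $x\ge\alpha/2$ and
\[
f_1=(\alpha+2)\Sigma-(\alpha+\tfrac12)\Sigma^2-\tfrac12\Delta^2+2b\Delta.
\]
Throughout this region $\Delta\ge\alpha>2b$, so lowering $\Delta$ with $\Sigma$ fixed raises $f_1$.
Doing so until $y=-\alpha/2$ leads to a point of region (a).

\item If $y\ge\alpha/2$, then $\Sigma\ge\alpha$ and
\[
f_1=(2\alpha+2+b\alpha)\Sigma-(\alpha+\tfrac12)\Sigma^2-\tfrac12\Delta^2-2\alpha.
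\]
This is concave in $\Sigma$, and its derivative at $\Sigma=\alpha$ equals
\[
-\frac{2(\alpha+1)(\alpha^2-2)}{\alpha+2}\le0.
\]
Hence $f_1(x,y)\le f_1(\alpha/2,\alpha/2)$, and the latter point lies in region (a).
\end{enumerate}
Thus $f_1\le1$ everywhere.
\QED

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2023)]{abs2023}
I.~Arieli, Y.~Babichenko, and F.~Sandomirskiy.
Feasible Conditional Belief Distributions.
arXiv:2307.07672, 2023.

\bibitem[Ballester et~al.(2006)]{bcz2006}
C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou.
Who's Who in Networks. Wanted: The Key Player.
\emph{Econometrica}, 74(5):1403--1417, 2006.

\bibitem[Bergemann and Morris(2013)]{bm2013}
D.~Bergemann and S.~Morris.
Robust Predictions in Games with Incomplete Information.
\emph{Econometrica}, 81(4):1251--1308, 2013.

\bibitem[Bergemann and Morris(2016)]{bm2016}
D.~Bergemann and S.~Morris.
Bayes Correlated Equilibrium and the Comparison of Information Structures in Games.
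\emph{Theoretical Economics}, 11(2):487--522, 2016.

\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier.
Polar Factorization and Monotone Rearrangement of Vector-Valued Functions.
\emph{Communications on Pure and Applied Mathematics}, 44(4):375--417, 1991.

\bibitem[Brooks and Du(2024)]{bd2024}
B.~Brooks and S.~Du.
On the Structure of Informationally Robust Optimal Mechanisms.
\emph{Econometrica}, 92(5), 2024.

\bibitem[Dworczak and Kolotilin(2024)]{dk2024}
P.~Dworczak and A.~Kolotilin.
The Persuasion Duality.
\emph{Theoretical Economics}, 19, 2024. arXiv:1910.11392.

\bibitem[Dworczak and Martini(2019)]{dm2019}
P.~Dworczak and G.~Martini.
The Simple Economics of Optimal Persuasion.
\emph{Journal of Political Economy}, 127(5):1993--2048, 2019.

\bibitem[Kolotilin et~al.(2023)]{kcw2023}
A.~Kolotilin, R.~Corrao, and A.~Wolitzky.
Persuasion and Matching: Optimal Productive Transport.
arXiv:2311.02889, 2023.

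\bibitem[Kramkov and S\^irbu(2024)]{ks2024}
D.~Kramkov and M.~S\^irbu.
Backward Martingale Transport and Fitzpatrick Functions in Pseudo-Euclidean Spaces.
\emph{Annals of Applied Probability}, 34, 2024. arXiv:2209.04664.

\bibitem[Kramkov and Xu(2022)]{kx2022}
D.~Kramkov and Y.~Xu.
An Optimal Transport Problem with Backward Martingale Constraints Motivated by Insider Trading.
\emph{Annals of Applied Probability}, 32(1), 2022.

\bibitem[Mart\'inez-Legaz and Svaiter(2008)]{ms2008}
J.-E.~Mart\'inez-Legaz and B.~F.~Svaiter.
Minimal Convex Functions Bounded Below by the Duality Product.
\emph{Proceedings of the American Mathematical Society}, 136(3):873--878, 2008.

\bibitem[Minty(1962)]{minty1962}
G.~J.~Minty.
Monotone (Nonlinear) Operators in Hilbert Space.
\emph{Duke Mathematical Journal}, 29(3):341--346, 1962.

\bibitem[Miyashita and Ui(2025)]{mu2025}
M.~Miyashita and T.~Ui.
LQG Information Design.
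arXiv:2312.09479, version of August 2025.

\bibitem[Radner(1962)]{radner1962}
R.~Radner.
Team Decision Problems.
\emph{Annals of Mathematical Statistics}, 33(3):857--881, 1962.

\bibitem[Smolin and Yamashita(2023)]{sy2023}
A.~Smolin and T.~Yamashita.
Information Design in Smooth Games.
Working paper, 2023. arXiv:2202.10883.

\bibitem[Ui(2016)]{ui2016}
T.~Ui.
Bayesian Nash Equilibrium and Variational Inequalities.
\emph{Journal of Mathematical Economics}, 63:139--146, 2016.

\end{thebibliography}

\end{document}
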